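# TILT STABILITY IN NONLINEAR PROGRAMMING WITH WEAKLY CONVEX CONSTRAINTS UNDER METRIC SUBREGULARITY

Claude

*Autonomous unpublished manuscript*

We study tilt stability for nonlinear programs whose data need not have second, or even first, derivatives. The only constraint qualification is metric subregularity. For lower-$C^1$ data we prove that a stationary point is a tilt-stable minimizer if and only if the graph of the stationarity mapping is locally a finite union of strongly monotone sets. For a lower-$C^1$ objective and weakly convex constraints, this gives a necessary and sufficient condition, with the exact bound, in terms of the Lagrangians of basic multipliers restricted to their active sets. If the objective is also weakly convex, a generalized-Hessian form of the strong second-order sufficient condition implies tilt stability. For $C^{1,1}$ data we obtain a characterization by tangential Hessians at finitely many multipliers.

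Keywords: variational analysis, tilt stability, metric subregularity, weak convexity, generalized Hessian

Classification: 49J52, 90C30, 90C31

## 1. INTRODUCTION

A local minimizer is *tilt-stable* if it stays locally unique and moves in a Lipschitzian way when a small linear term is added to the objective. Poliquin and Rockafellar [17] introduced this notion and characterized it, for prox-regular and subdifferentially continuous functions, by positive definiteness of the generalized Hessian. For the same class, tilt stability of a local minimizer is equivalent to strong metric regularity of the subdifferential [6]. In constrained optimization the difficulty is to pass from these statements about the essential objective to conditions on the Lagrangian.

For nonlinear programs (NLP) with $C^2$ data and linearly independent active gradients (LICQ), Mordukhovich and Rockafellar [14] showed that tilt stability amounts to the *Strong Second-Order Sufficient Condition* (SSOSC). Our starting point is the work of Mordukhovich and Outrata [13]. Under the Mangasarian–Fromovitz qualification (MFCQ) they identified tilt stability of a local minimizer with strong metric regularity of the stationarity mapping [13, Theorem 3.2]. Adding the constant rank qualification (CRCQ), they proved that SSOSC is sufficient [13, Theorem 3.5] and found a different necessary condition.

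Later work weakened the qualification conditions. Mordukhovich and Nghia [12] gave a neighborhood characterization under MFCQ and CRCQ. Gfrerer and Mordukhovich [7] obtained sufficient conditions involving extreme multipliers under the *Metric Subregularity Constraint Qualification* (MSCQ) and a bounded extreme point property, and proved their necessity under further assumptions. They also showed that, under MFCQ alone, derivatives up to order two at the reference point cannot decide tilt stability. Chieu, Hien and Nghia [2] proved a neighborhood characterization and the sufficiency of SSOSC under MSCQ alone. Pointbased characterizations are known under a relaxed constant rank condition [3] and, with additional hypotheses, for composite problems [15].

These NLP results require $C^2$ data. Programs with $C^{1,1}$ data are treated by Klatte and Kummer [10], but the strong regularity of Karush–Kuhn–Tucker (KKT) systems studied there forces LICQ.

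The present paper removes the $C^2$ assumption while requiring only MSCQ.

- For **lower-$C^1$ data**, which include all $C^1$ and all finite convex functions, Theorem 3.1 extends [13, Theorem 3.2] without assuming prox-regularity. It also shows that strong monotonicity may be checked separately on finitely many arbitrary pieces of the graph.
- For a **lower-$C^1$ objective and weakly convex constraints**, our main result, Theorem 3.3, gives a necessary and sufficient condition and the exact bound of tilt stability. There is one test for each basic multiplier, hence finitely many tests if the data are also $C^1$.
- For **weakly convex data**, Theorem 3.5 extends [13, Theorem 3.5] and its improvement in [2] to nondifferentiable functions. The Hessian of the Lagrangian is replaced by its generalized Hessian, and only basic multipliers are tested.
- For **$C^{1,1}$ data**, Theorem 3.6 expresses the characterization through limits of quadratic forms on subspaces.

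Section 2 collects definitions and tools, and Section 3 contains the results. The examples in Section 4 show, among other things, that SSOSC does not imply tilt stability for data with merely Hölder continuous gradients, even under LICQ. Section 5 discusses what remains open.

## 2. BASIC CONSTRUCTIONS AND PRELIMINARIES

Consider the program

$$\text{minimize } f_0(x)\quad\text{subject to}\quad q_i(x)\le 0,\quad i=1,\dots,s, \tag{2.1}$$

with feasible set $\Gamma\subset\mathbb R^n$, and put $f:=f_0+\delta_\Gamma$. We fix $\bar x\in\Gamma$ and discard the inactive constraints, so that $q(\bar x)=0$. We write
$$I(x):=\{i\mid q_i(x)=0\},\qquad I_+(\lambda):=\{i\mid\lambda_i>0\},\qquad \mathcal L_\lambda:=f_0+\sum_i\lambda_iq_i .$$
The symbols $\partial$ and $N$ denote the limiting subdifferential and normal cone [19]. Balls $\mathbb B(x;\rho)$ are closed, and $\mathbb B$ is the unit ball.

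**Definition 2.1. (tilt stability)** The point $\bar x$ is a *tilt-stable local minimizer* of (2.1) *with modulus* $k>0$ if, for some $\varrho>0$, the mapping
$$M(p):=\operatorname*{argmin}_{\|x-\bar x\|\le\varrho}\,[f(x)-\langle p,x\rangle]$$
is single-valued and $k$-Lipschitzian near $0$, with $M(0)=\bar x$. The *exact bound* $\operatorname{tilt}(f,\bar x)$ is the infimum of such $k$, with $\inf\emptyset=\infty$.

We use the conventions $1/0=\infty$ and $1/\infty=0$. A set $G\subset\mathbb R^n\times\mathbb R^n$ is *$\gamma$-monotone* if
$$\langle p-p',x-x'\rangle\ge\gamma\|x-x'\|^2\quad\text{for all }(x,p),(x',p')\in G.$$
The *generalized Hessian* of a function $h$ is given by
$$\partial^2h(x,u)(w):=\{z\mid (z,-w)\in N_{\operatorname{gph}\partial h}(x,u)\}.$$

**Definition 2.2. (lower-$C^1$ and weakly convex functions)** Let $h$ be Lipschitzian on an open ball $\mathcal O$ around $\bar x$. We call $h$ *lower-$C^1$* on $\mathcal O$ if there is a nondecreasing function $\omega\ge0$, with $\omega(t)\to0$ as $t\downarrow0$, such that
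$$h(y)\ge h(x)+\langle g,y-x\rangle-\omega(\|y-x\|)\,\|y-x\|\quad\text{for all }x,y\in\mathcal O,\ g\in\partial h(x). \tag{2.2}$$
We call $h$ *weakly convex* if one can take $\omega(t)=rt$ with $r\ge0$, that is, if $h+r\|\cdot\|^2$ is convex on $\mathcal O$.

Locally, (2.2) describes the class introduced by Spingarn [20]; see [5]. It contains all $C^1$ functions. The weakly convex functions include all $C^{1,1}$ functions and all finite convex functions.

By (2.2), these functions are subdifferentially regular. Hence $\partial h$ is upper semicontinuous with nonempty compact convex values, and the usual rules for nonnegative linear combinations and finite maxima hold with equality [4, Section 2.3].

Put $q_+:=\max\{0,q_1,\dots,q_s\}$ and
$$\Psi(x):=\partial f_0(x)+N_\Gamma(x),\qquad \mathcal G(x):=\partial f_0(x)\times\partial q_1(x)\times\dots\times\partial q_s(x).$$

**Standing assumptions.** The functions $f_0,q_1,\dots,q_s$ are lower-$C^1$ on $\mathcal O$, the stationarity condition $0\in\Psi(\bar x)$ holds, and MSCQ holds: for some $\kappa>0$,
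$$\operatorname{dist}(x,\Gamma)\le\kappa\,q_+(x)\quad\text{for all }x\in\mathcal O. \tag{2.3}$$

The next lemma records standard consequences of an error bound. Here $\omega_q$ is a common modulus in (2.2) for the $q_i$, and $\ell$ is a Lipschitz constant of $f_0$.

**Lemma 2.3. (normals and exact penalty)** Put $c:=\kappa(\ell+2)$ and $\varphi:=f_0+c\,q_+$. The following assertions hold for all $x$ near $\bar x$.

(i) If $x\in\Gamma$, then $N_\Gamma(x)$ consists of the vectors $v=\sum_i\lambda_ig_i$ with $\lambda\ge0$, $I_+(\lambda)\subset I(x)$ and $g_i\in\partial q_i(x)$. One can always choose $\|\lambda\|_1\le\kappa\|v\|$, and
$$\langle v,y-x\rangle\le\kappa\|v\|\,\omega_q(\|y-x\|)\,\|y-x\|\quad\text{for all }y\in\Gamma\cap\mathcal O. \tag{2.4}$$

(ii) We have $\partial f(x)=\Psi(x)$ and $\Psi(x)\cap\mathbb B=\partial\varphi(x)\cap\mathbb B$.

*Proof.* A regular unit normal to $\Gamma$ at $x$ is a regular subgradient of $\operatorname{dist}(\cdot,\Gamma)$ [19, Example 8.53]. By (2.3) it lies in $\kappa\,\partial q_+(x)$. Taking limits gives $v\in\kappa\|v\|\,\partial q_+(x)$ for all $v\in N_\Gamma(x)$, and the maximum rule yields the bounded representation. Conversely, by (2.2), every vector of the stated form satisfies
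$$\langle v,y-x\rangle\le\|\lambda\|_1\,\omega_q(\|y-x\|)\|y-x\|\quad\text{on }\Gamma\cap\mathcal O.$$
It is therefore a regular normal. This proves (i), and the sum rule gives $\partial f=\Psi$.

Let $x\in\Gamma$. Then $\partial\varphi(x)\subset\Psi(x)$. The normal component of any $p\in\Psi(x)\cap\mathbb B$ has norm at most $\ell+1$, so $p\in\partial\varphi(x)$ by (i).

Let $x\notin\Gamma$, and let $y$ be a nearest point of $\Gamma$. Then (2.3) gives $\varphi(y)-\varphi(x)\le-2\|y-x\|$. Since $\varphi$ satisfies (2.2), every $p\in\partial\varphi(x)$ has $\|p\|>1$ when $x$ is close to $\bar x$. So both intersections in (ii) are empty. □

Adding two copies of (2.2) for $\varphi$, we obtain a nondecreasing modulus $\tilde\omega$, itself admissible in (2.2) for $\varphi$, such that
$$\left.\begin{array}{l}p\in\partial\varphi(x),\quad p'\in\partial\varphi(x'),\\ p-p'=-\beta(x-x'),\quad\beta\ge0\end{array}\right\}\ \Longrightarrow\ \|p-p'\|\le\tilde\omega(\|x-x'\|). \tag{2.5}$$

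We need two further tools.

*Degree* [1]. Let $U$ be bounded and open. Let $T\colon\operatorname{cl}U\rightrightarrows\mathbb R^n$ be upper semicontinuous, with nonempty compact convex values and no zero on the boundary of $U$. Then $T$ has an integer degree on $U$ that extends the Brouwer degree. It is invariant under homotopies of the same type without boundary zeros. If the zeros are isolated, the degree is the sum of their indices.

*Subspace derivatives* ([8]; see also [9, Section 2.3]). Let $h$ be a lower semicontinuous convex function with $0\in\partial h(\bar x)$. Let $\mathcal S(h)$ be the set of limits of those tangent cones to $\operatorname{gph}\partial h$, at points tending to $(\bar x,0)$, that are $n$-dimensional subspaces. Let $\mathcal A(h)$ be the compact set of limits of Jacobians of $\operatorname{prox}_h$ at points tending to $\bar x$. Each $A\in\mathcal A(h)$ is symmetric with eigenvalues in $[0,1]$, and
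$$\mathcal S(h)=\{S_A\mid A\in\mathcal A(h)\},\qquad S_A:=\{(Ay,\,y-Ay)\mid y\in\mathbb R^n\}\subset\operatorname{gph}\partial^2h(\bar x,0). \tag{2.6}$$

## 3. NECESSARY AND SUFFICIENT CONDITIONS FOR TILT-STABLE MINIMIZERS

We begin with a result that involves no multipliers. For prox-regular and subdifferentially continuous functions, the equivalence of (a), (b) and (c) below is known [6, 12, 17]. The implication from local strong monotonicity to tilt stability is also treated in [18]. The main points here are that prox-regularity is not assumed and that (d) suffices. Counting solutions by degree goes back, in this context, to Kojima [11]; see [16] for a recent use with prox-regular functions.

**Theorem 3.1. (tilt stability from piecewise strong monotonicity)** Under the standing assumptions, the following are equivalent for every $\gamma>0$.

(a) The point $\bar x$ is a tilt-stable local minimizer with modulus $1/\gamma$.

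(b) The point $\bar x$ is a local minimizer, and $\Psi^{-1}$ has a single-valued $(1/\gamma)$-Lipschitzian localization around $(0,\bar x)$.

(c) The part of $\operatorname{gph}\Psi$ in some neighborhood of $(\bar x,0)$ is $\gamma$-monotone.

(d) The part of $\operatorname{gph}\Psi$ in some neighborhood of $(\bar x,0)$ is a union of finitely many $\gamma$-monotone sets.

*Proof.* (a)⇒(c). Choose an open ball $V\subset\mathbb B$ around $0$ on which $M$ is $(1/\gamma)$-Lipschitzian and $p\in\partial\varphi(M(p))$. This is possible by Fermat's rule and Lemma 2.3. The convex function
$$\psi(p):=\max_{\|x-\bar x\|\le\varrho}[\langle p,x\rangle-f(x)]$$
has the continuous subgradient selection $M$ on $V$. Hence $\nabla\psi=M$, and $M$ is monotone.

We first show that $\operatorname{gph}\Psi$ contains only pairs $(M(p),p)$ near $(\bar x,0)$. Fix $\varepsilon>0$ with $2\varepsilon\mathbb B\subset V$. Take $(x_0,p_0)\in\operatorname{gph}\Psi$ so close to $(\bar x,0)$ that $p_0\in\partial\varphi(x_0)$, $\|p_0\|<\varepsilon$ and $\tilde\omega(\|x_0-M(p_0)\|)<\varepsilon$. For $\tau>0$, Brouwer's theorem gives a solution $p_\tau$ of the variational inequality
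$$x_0-M(p)-\tau(p-p_0)\in N_{\mathbb B(p_0;\varepsilon)}(p).$$
Thus $x_0-M(p_\tau)=\beta(p_\tau-p_0)$ with $\beta\ge\tau$, and we may take $\beta=\tau$ if $\|p_\tau-p_0\|<\varepsilon$. Monotonicity of $M$ gives
$$\beta\|p_\tau-p_0\|^2\le\langle x_0-M(p_0),p_\tau-p_0\rangle ,$$
so $\|x_0-M(p_\tau)\|\le\|x_0-M(p_0)\|$. By (2.5),
$$\|p_\tau-p_0\|\le\tilde\omega(\|x_0-M(p_\tau)\|)<\varepsilon .$$
Therefore $\|x_0-M(p_\tau)\|\le\tau\varepsilon$ and $\|p_\tau-p_0\|\le\tilde\omega(\tau\varepsilon)$. Letting $\tau\downarrow0$ yields $x_0=M(p_0)$.

Now let $x=M(p)$ and $x'=M(p')$ with $p,p'$ small, and put $\hat p:=p+\gamma(x'-x)\in V$. Then
$$\begin{aligned}f(x')&\ge\langle\hat p,x'\rangle-\psi(\hat p)\ge\langle\hat p,x'\rangle-\psi(p)-\langle x,\hat p-p\rangle-\frac{\|\hat p-p\|^2}{2\gamma}\\&=f(x)+\langle p,x'-x\rangle+\frac\gamma2\|x'-x\|^2 .\end{aligned}$$
Exchanging the two points and adding proves (c).

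The implication (c)⇒(d) is trivial.

(d)⇒(b). Choose an open neighborhood $W$ of $(\bar x,0)$ in which $\operatorname{gph}\Psi$ and $\operatorname{gph}\partial\varphi$ coincide and are covered by finitely many $\gamma$-monotone sets. Passing to closures, we may assume that these sets are closed.

Fix $(x_0,p_0)\in W\cap\operatorname{gph}\partial\varphi$. A small neighborhood of this point meets only those sets that contain it. Hence
$$\langle p-p_0,x-x_0\rangle\ge\gamma\|x-x_0\|^2\quad\text{for all }(x,p)\in\operatorname{gph}\partial\varphi\text{ near }(x_0,p_0). \tag{3.1}$$
Consider the homotopy
$$H_t(x):=(1-t)(\partial\varphi(x)-p_0)+t(x-x_0),\qquad t\in[0,1].$$
If $t<1$ and $0\in H_t(x)$, then $p:=p_0-\beta(x-x_0)\in\partial\varphi(x)$ with $\beta=t/(1-t)$. By (2.5), $\|p-p_0\|\le\tilde\omega(\|x-x_0\|)$. So (3.1) applies for $x$ in a neighborhood of $x_0$ independent of $t$, and it forces $x=x_0$. Consequently $x_0$ is an isolated zero of $\partial\varphi-p_0$ with index $1$.

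In particular, this holds for $(\bar x,0)$. Choose open balls $U$ around $\bar x$ and $V$ around $0$ such that $\operatorname{cl}U\times V\subset W$, the point $\bar x$ is the only zero of $\partial\varphi$ in $\operatorname{cl}U$, and $V\cap\partial\varphi(\operatorname{bd}U)=\emptyset$. For $p\in V$ the degree of $\partial\varphi-p$ on $U$ equals $1$. Its zeros form a compact discrete set, and each has index $1$. Hence there is exactly one zero $\vartheta(p)$.

The mapping $\vartheta$ is bounded and has a closed graph over $V$, so it is continuous. By (3.1), for every $p_0\in V$ we have $\|\vartheta(p)-\vartheta(p_0)\|\le\|p-p_0\|/\gamma$ for $p$ near $p_0$. Applying this along segments shows that $\vartheta$ is $(1/\gamma)$-Lipschitzian on $V$.

It remains to prove minimality. Let (3.1) at $(\bar x,0)$ hold for $\|x-\bar x\|\le\varepsilon$ and $\|p\|\le\varepsilon$. Choose a small $\rho\in(0,\varepsilon]$ with $\tilde\omega(\rho)<\varepsilon/2$, and minimize
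$$\varphi(y)+\varepsilon\max\{0,\|y-\bar x\|-\rho/2\}\quad\text{over }\mathbb B(\bar x;\rho).$$
By (2.2) and $0\in\partial\varphi(\bar x)$, the boundary values exceed $\varphi(\bar x)$. A minimizer $y$ is therefore interior, and $\partial\varphi(y)$ contains a vector $-\beta(y-\bar x)$ with $\beta\ge0$ and norm at most $\varepsilon$. Then (3.1) gives $y=\bar x$. Thus $\bar x$ minimizes $\varphi$, and hence $f$, on $\mathbb B(\bar x;\rho/2)$.

(b)⇒(a). Since $\bar x$ is a local minimizer and an isolated stationary point, it is the unique minimizer of $f$ on a small closed ball. As $p\to0$, the minimizers of $f-\langle p,\cdot\rangle$ on this ball converge to $\bar x$. They are then stationary, so they coincide with the value of the localization. □

Thus, for lower-$C^1$ data, it is enough to check strong monotonicity on pairs of points with the same active set. We now use finer partitions to freeze the multiplier as well.

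Call $(\lambda,g)\in\mathbb R^s_+\times\mathcal G(\bar x)$ a *basic pair* if
$$g_0+\sum_i\lambda_ig_i=0\quad\text{and the vectors } g_i,\ i\in I_+(\lambda),\text{ are linearly independent.}$$
In that case $\lambda$ is a *basic multiplier*. The set $\Lambda_b$ of basic multipliers is nonempty by Lemma 2.3 and Carathéodory's theorem. For $C^1$ data it is the finite set of vertices of the KKT multiplier polyhedron. The use of these vertices in the study of tilt stability comes from [7].

For $\lambda\in\Lambda_b$ put
$$\Gamma_\lambda:=\{x\in\Gamma\mid q_i(x)=0\text{ for all }i\in I_+(\lambda)\}$$
and
$$\sigma(\lambda):=\liminf\frac{\langle u-u',x-x'\rangle}{\|x-x'\|^2}. \tag{3.2}$$
The lower limit is taken over
$$t\to1,\qquad x,x'\xrightarrow{\Gamma_\lambda}\bar x,\quad x\ne x',\qquad \partial\mathcal L_{t\lambda}(x)\ni u\to0,\qquad \partial\mathcal L_{t\lambda}(x')\ni u'\to0 .$$
It equals $\infty$ if no such sequences exist. Let $\sigma^\circ(\lambda)$ be the same quantity with $t\equiv1$.

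Some notation will shorten the proofs. For distinct $x_k,x_k'\in\Gamma$ and for $g_k\in\mathcal G(x_k)$, $g_k'\in\mathcal G(x_k')$, put $d_k:=x_k-x_k'$ and
$$b_k:=\frac{\langle g_{k0}-g'_{k0},d_k\rangle}{\|d_k\|^2},\qquad a_{ki}:=\frac{\langle g_{ki},d_k\rangle}{\|d_k\|^2},\qquad a'_{ki}:=-\frac{\langle g'_{ki},d_k\rangle}{\|d_k\|^2}.$$
The quotient in (3.2) for the corresponding subgradients of $\mathcal L_\lambda$ is
$$D_k(\lambda):=b_k+\langle\lambda,a_k+a_k'\rangle .$$
If the constraints are weakly convex with constant $r$, then (2.2) gives
$$a_{ki}\ge-r\quad\text{and}\quad a'_{ki}\ge-r\qquad\text{for } i\in I(x_k)\cap I(x_k'). \tag{3.3}$$

**Lemma 3.2. (extremal sequences)** In addition to the standing assumptions, let $q_1,\dots,q_s$ be weakly convex. Suppose that $\bar\gamma:=1/\operatorname{tilt}(f,\bar x)\in[0,\infty)$. Then there are a basic pair $(\lambda,\bar g)$, numbers $t_k\to1$, distinct points $x_k,x_k'\in\Gamma_\lambda$ tending to $\bar x$, and $g_k\in\mathcal G(x_k)$, $g_k'\in\mathcal G(x_k')$ tending to $\bar g$, such that
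$$\limsup_{k\to\infty} D_k(t_k\lambda)\le\bar\gamma .$$

*Proof.* For every $(x,p)\in\operatorname{gph}\Psi$ near $(\bar x,0)$, use Lemma 2.3 to fix a representation
$$p=g_0+\sum_i\lambda_ig_i,\qquad g\in\mathcal G(x),\quad \lambda\ge0,\quad I_+(\lambda)\subset I(x),\quad\|\lambda\|_1\le c .$$
The tuples $(\lambda,g)$ lie in a bounded set. Given a large $k$, partition this set into finitely many cells of diameter at most $1/k$. Classify the points of $\operatorname{gph}\Psi$ within distance $1/k$ of $(\bar x,0)$ by their active set and their cell.

By the implication (d)⇒(a) of Theorem 3.1, some class is not $(\bar\gamma+1/k)$-monotone. It contains two points with $x_k\ne x_k'$ whose representations satisfy
$$b_k+\langle\lambda_k,a_k\rangle+\langle\lambda_k',a_k'\rangle<\bar\gamma+1/k. \tag{3.4}$$
Along a subsequence, $I(x_k)=I(x_k')=I$ is constant, and both $(\lambda_k,g_k)$ and $(\lambda'_k,g'_k)$ tend to the same limit $(\bar\lambda,\bar g)$. Here $\bar g\in\mathcal G(\bar x)$, and $\bar\lambda$ belongs to the polyhedron
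$$\Big\{\lambda\ge0\ \Big|\ I_+(\lambda)\subset I,\ \ \bar g_0+\sum_i\lambda_i\bar g_i=0\Big\}. \tag{3.5}$$

Choose $t_k\to1$ with $t_k\bar\lambda\le\lambda_k$ and $t_k\bar\lambda\le\lambda_k'$. The differences $\lambda_k-t_k\bar\lambda$ and $\lambda'_k-t_k\bar\lambda$ are nonnegative, supported in $I$, and tend to zero. So (3.3) and (3.4) give
$$D_k(t_k\bar\lambda)\le\bar\gamma+o(1).$$

The polyhedron (3.5) contains no line. Hence
$$\bar\lambda=\sum_j\theta_j\lambda^j+\mu,\qquad \mu\ge0,\quad I_+(\mu)\subset I,\quad\sum_i\mu_i\bar g_i=0, \tag{3.6}$$
where the first sum is a convex combination of its vertices. Each $(\lambda^j,\bar g)$ is a basic pair.

The vectors $v_k:=\sum_i\mu_ig_{ki}$ belong to $N_\Gamma(x_k)$ and tend to zero. By (2.4),
$$\langle\mu,a_k\rangle\ge-\kappa r\|v_k\|\to0 ,$$
and the same argument applies to $\langle\mu,a_k'\rangle$. Thus $\sum_j\theta_jD_k(t_k\lambda^j)\le\bar\gamma+o(1)$. Along a further subsequence, one fixed vertex satisfies the required inequality. □

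**Theorem 3.3. (characterization and exact bound under MSCQ)** Let $f_0$ be lower-$C^1$ and let $q_1,\dots,q_s$ be weakly convex around a stationary point $\bar x$ at which MSCQ holds. Then $\bar x$ is a tilt-stable local minimizer of (2.1) if and only if
$$\sigma(\lambda)>0\quad\text{for every }\lambda\in\Lambda_b .$$
In this case
$$\operatorname{tilt}(f,\bar x)=\max_{\lambda\in\Lambda_b}\frac1{\sigma(\lambda)}. \tag{3.7}$$
If, moreover, $f_0$ is weakly convex or all the $q_i$ are $C^{1,1}$, then $\sigma=\sigma^\circ$ on $\Lambda_b$.

*Proof.* For $t>0$ and $x\in\Gamma_\lambda$ near $\bar x$ we have $\partial\mathcal L_{t\lambda}(x)\subset\Psi(x)$. If $\bar x$ is tilt-stable, then $\bar\gamma:=1/\operatorname{tilt}(f,\bar x)>0$, and Theorem 3.1(c) gives $\sigma(\lambda)\ge\bar\gamma$ for all $\lambda\in\Lambda_b$.

On the other hand, whenever $\bar\gamma<\infty$, Lemma 3.2 provides $\lambda\in\Lambda_b$ with $\sigma(\lambda)\le\bar\gamma$. Indeed, the subgradients $g_{k0}+t_k\sum_i\lambda_ig_{ki}$ and their primed counterparts tend to zero. Since $\bar\gamma=0$ exactly when tilt stability fails, this proves the equivalence and (3.7).

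For the last assertion, note that $\sigma\le\sigma^\circ$. Take sequences admissible in (3.2) along which $D_k(t_k\lambda)$ is bounded above. We claim that
$$a_{ki}\text{ and }a'_{ki}\text{ are bounded for every }i\in I_+(\lambda). \tag{3.8}$$
If $f_0$ is weakly convex, then $b_k$ is bounded below and (3.8) follows from (3.3). If the $q_i$ are $C^{1,1}$, it follows from Taylor's estimate and $q_i(x_k)=q_i(x_k')=0$. By (3.8), replacing $t_k$ by $1$ changes both the quotients and the subgradients by $o(1)$. Hence $\sigma^\circ\le\sigma$. □

For instance, let $f_0$ be merely $C^1$ and let the $q_i$ be $C^{1,1}$. Then tilt stability means exactly that, for each of the finitely many vertex multipliers, $\nabla\mathcal L_\lambda$ is strongly monotone on $\Gamma_\lambda$ near $\bar x$.

To obtain a sufficient condition that does not refer to the sets $\Gamma_\lambda$, we pass from secants to the generalized Hessian. The direction must be preserved in this passage.

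**Lemma 3.4. (from secants to generalized Hessians)** Let $h$ be weakly convex around $\bar x$. Let $(x_k,u_k)$ and $(x_k',u_k')$ belong to $\operatorname{gph}\partial h$ and tend to $(\bar x,0)$, with $d_k:=x_k-x_k'\neq0$. Suppose that
$$\frac{d_k}{\|d_k\|}\to w,\qquad\limsup_{k\to\infty}\frac{\langle u_k-u_k',d_k\rangle}{\|d_k\|^2}\le\gamma\in\mathbb R .$$
Then $\langle z,w\rangle\le\gamma$ for some $z\in\partial^2h(\bar x,0)(w)$.

*Proof.* Adding $r\|\cdot-\bar x\|^2$ shifts the quotients and $\langle z,w\rangle$ by the same amount $2r$. After this shift and a restriction to a ball, we may assume that $h$ is lower semicontinuous and convex, so that $\gamma\ge0$.

Let $\pi$ be the orthogonal projector onto $w^\perp$. For $\rho>0$ put $h_\rho:=h+\frac\rho2\|\pi(\cdot-\bar x)\|^2$. Then $x_k=\operatorname{prox}_{h_\rho}(y_k)$, where
$$y_k:=x_k+u_k+\rho\pi(x_k-\bar x)\to\bar x,$$
and likewise for the primed points. Since $\pi d_k=o(\|d_k\|)$,
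$$\langle y_k-y_k',d_k\rangle\le(1+\gamma+o(1))\|d_k\|^2 .$$
The mean value theorem [4, Proposition 2.6.5] gives $d_k=B_k(y_k-y_k')$. Here $B_k$ is symmetric and positive semidefinite, and
$$\limsup_k\|B_k\|\le\alpha:=\max\{\|A\|\mid A\in\mathcal A(h_\rho)\}.$$
From $\|d_k\|^2\le\|B_k\|\langle y_k-y_k',d_k\rangle$ we get $\alpha\ge1/(1+\gamma)$.

Let $w_\rho$ be a unit eigenvector with eigenvalue $\alpha$ of a matrix attaining this maximum. By (2.6), the pair $(w_\rho,(\alpha^{-1}-1)w_\rho)$ lies in a member of $\mathcal S(h_\rho)$. The graphs of $\partial h$ and $\partial h_\rho$ differ by an affine shear. So, with
$$z_\rho:=(\alpha^{-1}-1)w_\rho-\rho\pi w_\rho,$$
we have $(w_\rho,z_\rho)\in S_{A_\rho}$ for some $A_\rho\in\mathcal A(h)$. Consequently
$$0\le\langle z_\rho,w_\rho\rangle\le\gamma-\rho\|\pi w_\rho\|^2 .$$
After changing signs if necessary, $w_\rho\to w$ as $\rho\to\infty$.

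Put $e_\rho:=A_\rho^{1/2}(w_\rho+z_\rho)$. Then $w_\rho=A_\rho^{1/2}e_\rho$ and $\|e_\rho\|^2=1+\langle z_\rho,w_\rho\rangle\le1+\gamma$. Passing to a subsequence gives $w=A^{1/2}e$ with $A\in\mathcal A(h)$ and $\|e\|^2\le1+\gamma$. Write the projection of $e$ onto the range of $A$ as $A^{1/2}y$. Then $w=Ay$ and $\langle y,w\rangle\le1+\gamma$. By (2.6), the vector $z:=y-w$ has the required properties. □

**Theorem 3.5. (tilt stability from generalized SSOSC)** Let $f_0,q_1,\dots,q_s$ be weakly convex around a stationary point $\bar x$ at which MSCQ holds. Suppose that for every basic pair $(\lambda,g)$ we have
$$\langle z,w\rangle>0\quad\text{whenever}\quad z\in\partial^2\mathcal L_\lambda(\bar x,0)(w),\quad w\ne0,\quad\langle g_i,w\rangle=0\ \text{ for all }i\in I_+(\lambda). \tag{3.9}$$
Then $\bar x$ is a tilt-stable local minimizer of (2.1).

*Proof.* Otherwise Lemma 3.2 applies with $\bar\gamma=0$ and gives a basic pair $(\lambda,\bar g)$ with associated sequences. By (3.8) we may take $t_k=1$. Pass to a subsequence with $d_k/\|d_k\|\to w$. Again by (3.8),
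$$\langle\bar g_i,w\rangle=\lim_k a_{ki}\|d_k\|=0\quad\text{for }i\in I_+(\lambda).$$
Lemma 3.4 with $h=\mathcal L_\lambda$ and $\gamma=0$ now contradicts (3.9). □

For $C^2$ data we have $\partial^2\mathcal L_\lambda(\bar x,0)(w)=\{\nabla^2\mathcal L_\lambda(\bar x)w\}$, so (3.9) is SSOSC at the vertex multipliers. Since MFCQ implies MSCQ, the sufficiency assertion of [13, Theorem 3.5] is a special case.

For $C^{1,1}$ data, the two-point quotients in (3.2) can be replaced by derivatives without losing necessity. For $x\in\Gamma$ put
$$S(x):=\{y\in\Gamma\mid I(y)=I(x)\},\qquad E(x):=\{w\mid\langle\nabla q_i(x),w\rangle=0,\ i\in I(x)\}.$$
Call $x$ a *smooth point* if the following two conditions hold:

- $\operatorname{dist}(x+tw,S(x))=o(t)$ as $t\downarrow0$ for every $w\in E(x)$;
- the restrictions of $\nabla f_0,\nabla q_1,\dots,\nabla q_s$ to $x+E(x)$ are differentiable at $x$.

At such a point, the *tangential Hessian*
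$$Q(x,\lambda;w):=\langle w,(\nabla\mathcal L_\lambda)'(x;w)\rangle,\qquad w\in E(x),$$
is quadratic in $w$ and affine in $\lambda$. Let $\eta(\lambda)$ be the lower limit of $Q(x,\lambda;w)$ over smooth points $x\in\Gamma_\lambda$ tending to $\bar x$ and unit vectors $w\in E(x)$. We allow $x=\bar x$, and put $\eta(\lambda)=\infty$ if no such sequences exist.

**Theorem 3.6. (characterization by tangential Hessians)** Let $f_0,q_1,\dots,q_s$ be $C^{1,1}$ around a stationary point $\bar x$ at which MSCQ holds. Then $\bar x$ is a tilt-stable local minimizer if and only if $\eta(\lambda)>0$ for each of the finitely many $\lambda\in\Lambda_b$. In this case
$$\operatorname{tilt}(f,\bar x)=\max_{\lambda\in\Lambda_b}\frac1{\eta(\lambda)}.$$

*Proof.* For a smooth point $x\in\Gamma_\lambda$ and a unit vector $w\in E(x)$, the value $Q(x,\lambda;w)$ is a limit of secant quotients along $S(x)\subset\Gamma_\lambda$. Hence $\eta(\lambda)\ge\sigma(\lambda)$. By Theorems 3.1 and 3.3, it remains to show that $\operatorname{gph}\Psi$ is $\gamma$-monotone near $(\bar x,0)$ whenever $0<\gamma<\min_{\Lambda_b}\eta$.

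*Step 1: parametrization.* The function $\varphi$ is weakly convex. For small $\varepsilon>0$, the function
$$x\mapsto\varphi(x)-\frac\gamma2\|x-\bar x\|^2+\frac1{2\varepsilon}\|x-y\|^2$$
is therefore strongly convex on a closed ball around $\bar x$. Its minimizer $P(y)$ on that ball is Lipschitzian in $y$, and $P(\bar x)=\bar x$. Put
$$G(y):=\gamma(P(y)-\bar x)+\varepsilon^{-1}(y-P(y)).$$
By Lemma 2.3, the mapping $y\mapsto(P(y),G(y))$ parametrizes $\operatorname{gph}\Psi$ near $(\bar x,0)$. Its inverse is $(x,p)\mapsto x+\varepsilon(p-\gamma(x-\bar x))$.

Following Minty's classical device, put $R(y):=2P(y)-y$. Increments between any two points satisfy
$$\|\Delta y\|^2-\|\Delta R\|^2=4\varepsilon\big(\langle\Delta P,\Delta G\rangle-\gamma\|\Delta P\|^2\big).$$
We must thus show that $R$ is nonexpansive on a ball around $\bar x$. Since $R$ is Lipschitzian, it suffices to prove that, for almost all $y$ near $\bar x$,
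$$\langle\nabla P(y)h,\nabla G(y)h\rangle\ge\gamma\|\nabla P(y)h\|^2\quad\text{for all }h\in\mathbb R^n. \tag{3.10}$$

*Step 2: almost every $P(y)$ is a smooth point.* The sets on which $I(P(\cdot))$ is constant form a finite Borel partition. Almost every $y$ is a density point of its own set and a point of differentiability of $P$, $\nabla f_0\circ P$ and all $\nabla q_i\circ P$. Fix such a point $y$ and put $x:=P(y)$.

Density gives $\operatorname{dist}(x+t\nabla P(y)h,S(x))=o(t)$ for every $h$. In particular, the range of $\nabla P(y)$ lies in $E(x)$. For small $t\ge0$ write
$$x_t:=P(y+th),\qquad G(y+th)=\nabla\mathcal L_{\lambda_t}(x_t),$$
with $\lambda_t\ge0$, $\|\lambda_t\|_1\le c$ and $I_+(\lambda_t)\subset I(x_t)\subset I(x)$. For $w\in E(x)$ we then have
$$\langle w,G(y+th)-G(y)\rangle=\langle w,\nabla\mathcal L_{\lambda_t}(x_t)-\nabla\mathcal L_{\lambda_t}(x)\rangle. \tag{3.11}$$
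If $\nabla P(y)h=0$, the right-hand side is $o(t)$, while $\nabla G(y)h=h/\varepsilon$. Hence $\ker\nabla P(y)\subset E(x)^\perp$. Counting dimensions shows that the range of $\nabla P(y)$ equals $E(x)$.

Each $F\in\{\nabla f_0,\nabla q_1,\dots,\nabla q_s\}$ is Lipschitzian, so
$$F(x+\nabla P(y)h)=F(P(y+h))+o(\|h\|).$$
Composing with a linear right inverse of $\nabla P(y)$ on $E(x)$ shows that $F$ is differentiable at $x$ along $E(x)$. Thus $x$ is a smooth point.

Now take $w=\nabla P(y)h$ in (3.11), and let $\lambda$ be a cluster point of $\lambda_t$ as $t\downarrow0$. We obtain
$$\langle w,\nabla G(y)h\rangle=Q(x,\lambda;w),\qquad\nabla\mathcal L_\lambda(x)=G(y),\qquad I_+(\lambda)\subset I(x),\qquad\|\lambda\|_1\le c .$$

*Step 3: reduction to vertices.* Suppose that (3.10) fails at points $y_k\to\bar x$ of the kind chosen in Step 2. We get smooth points $x_k\to\bar x$, unit vectors $w_k\in E(x_k)$ and multipliers $\lambda_k$ with $Q(x_k,\lambda_k;w_k)<\gamma$.

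Along a subsequence, $I(x_k)=I$ and $\lambda_k\to\bar\lambda$. The limit lies in (3.5), with $\bar g$ formed by the gradients at $\bar x$. Decompose it as in (3.6). Applying (2.4) in both directions to $x_k$ and nearby points of $S(x_k)$ gives
$$Q(x_k,\mu;w_k)-Q(x_k,0;w_k)\ge-2\kappa r\|\nabla q(x_k)^T\mu\|\to0 .$$
Since $Q$ is affine in $\lambda$ with uniformly bounded coefficients, it follows that
$$\sum_j\theta_jQ(x_k,\lambda^j;w_k)\le\gamma+o(1).$$
As $x_k\in\Gamma_{\lambda^j}$ for all $j$, some vertex satisfies $\eta(\lambda^j)\le\gamma$. This contradicts the choice of $\gamma$. □

## 4. ILLUSTRATIVE EXAMPLES

In all the examples $\bar x=0$.

**Example 4.1. (no second derivatives, no MFCQ, no CRCQ)** For $a\in\mathbb R$, minimize $x_3+\frac a2(x_1^2+x_2^2)$ subject to
$$x_1|x_1|-x_3\le0,\qquad x_2|x_2|-x_3\le0,\qquad-x_1^2-x_2^2\le0 .$$
The data are $C^{1,1}$ but not $C^2$, and both MFCQ and CRCQ fail. MSCQ holds because the first two constraints satisfy MFCQ and the third is never violated.

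The basic multipliers are $(1,0,0)$ and $(0,1,0)$. For the first one,
$$\Gamma_\lambda=\{x\mid x_2\le x_1,\ x_3=x_1|x_1|\},\qquad\nabla\mathcal L_\lambda(x)=(ax_1+2|x_1|,\ ax_2,\ 0).$$
Secants $d$ of $\Gamma_\lambda$ satisfy $d_3=o(\|d\|)$ near $0$, so $\sigma(\lambda)\ge a-2$. Points with $x_2=x_2'<x_1<x_1'<0$ give equality. The second multiplier is symmetric. By Theorem 3.3, the origin is tilt-stable exactly when $a>2$, with exact bound $1/(a-2)$.

**Example 4.2. (generalized SSOSC is not necessary under LICQ)** Minimize
$$x_2+\frac12x_1^2-\frac{x_1^2x_2^2}{x_1^2+x_2^2}\quad\text{subject to}\quad-x_2\le0,$$
where the fraction is $0$ at the origin. The data are $C^{1,1}$, LICQ holds, and $\lambda=1$. On $\Gamma_\lambda=\mathbb R\times\{0\}$ we have $\nabla\mathcal L_1(x)=(x_1,0)$. Hence the origin is tilt-stable with exact bound $1$.

Along the positive $x_2$-axis, however, $\nabla^2\mathcal L_1$ is a constant matrix $H$ with $H_{11}=-1$. For $w=(1,0)$, the vector $Hw$ belongs to $\partial^2\mathcal L_1(0,0)(w)$ and violates (3.9). So the characterization of [14] does not extend to $C^{1,1}$ data by substituting the generalized Hessian of the Lagrangian.

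**Example 4.3. (extreme multipliers do not suffice for nondifferentiable data)** Minimize
$$x_3+\max\{\tfrac12|x_1|,\,x_2^2\}+\frac a2x_2^2\quad\text{subject to}\quad x_1-x_3\le0,\quad-x_1-x_3\le0 .$$
The data are weakly convex and LICQ holds. The multipliers form the segment $\lambda_1+\lambda_2=1$, $|\lambda_1-\lambda_2|\le\frac12$, and all of them are basic.

Each $\Gamma_\lambda$ is the $x_2$-axis. At its nonzero points,
$$\partial\mathcal L_\lambda(x)=\{(\lambda_1-\lambda_2,\ (2+a)x_2,\ 0)\},$$
and at the origin every subgradient has second component zero. Thus $\sigma(\frac12,\frac12)=2+a$, while $\sigma(\lambda)=\infty$ for all other multipliers. The origin is tilt-stable exactly when $a>-2$, and only the midpoint of the multiplier segment detects this.

**Example 4.4. (role of weak convexity)** Fix $\alpha\in(1,2)$. In both programs below LICQ holds and the gradients are Hölder continuous with exponent $\alpha-1$.

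(i) Minimize $x_1^2+x_2^2$ subject to $-|x_1|^\alpha-x_2\le0$. Here $\lambda=0$, $\sigma(0)=2$, and the classical SSOSC holds.

The tilt $p=(0,-2\varepsilon)$ amounts to projecting $(0,-\varepsilon)$ onto $\Gamma$. For small $x_1\neq0$ we have
$$x_1^2+(\varepsilon-|x_1|^\alpha)^2<\varepsilon^2 .$$
So every nearest point has $x_1\ne0$, and by symmetry it is not unique. Weak convexity of the constraints therefore cannot be omitted from Theorem 3.3 or Theorem 3.5.

(ii) Minimize $x_2+x_1^2-|x_1|^\alpha$ subject to the convex constraint $|x_1|^\alpha-x_2\le0$. Now $\lambda=1$ and $\mathcal L_1(x)=x_1^2$. Thus SSOSC holds and $\sigma^\circ(1)=2$.

Under the tilt $p=(0,\varepsilon)$, the cost on the boundary is $x_1^2-\varepsilon|x_1|^\alpha$, which has two minimizers. So the origin is not tilt-stable. Theorem 3.3 detects this, because
$$\mathcal L_t(x)=x_1^2+(1-t)(x_2-|x_1|^\alpha)$$
gives $\sigma(1)=-\infty$. Hence the factor $t$ in (3.2) is needed in general, and weak convexity of $f_0$ cannot be omitted from Theorem 3.5.

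## 5. CONCLUDING REMARKS

Under MSCQ, Theorem 3.3 replaces the separate necessary and sufficient conditions of [13] by a single criterion with an exact bound. It applies to lower-$C^1$ objectives and weakly convex constraints. No second-order chain rule is used: Theorem 3.1 reduces the problem to pairs of points with the same active set and almost the same multiplier.

The quantities $\sigma(\lambda)$ and $\eta(\lambda)$ depend on the local shape of $\Gamma_\lambda$, and not only on derivatives at $\bar x$. By [7], some information beyond second derivatives at $\bar x$ is unavoidable even for $C^2$ data. Condition (3.9) avoids the sets $\Gamma_\lambda$, but it is only sufficient.

Two questions are left open. For lower-$C^1$ constraints that are not weakly convex, we have the characterization of Theorem 3.1 but no reduction to basic multipliers. We also have not treated perturbations of the constraints, which an extension to full stability would require.

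## REFERENCES

[1] A. Cellina and A. Lasota: A new approach to the definition of topological degree for multi-valued mappings. Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. *47* (1969), 434–440.

[2] N. H. Chieu, L. V. Hien, and T. T. A. Nghia: Characterization of tilt stability via subgradient graphical derivative with applications to nonlinear programming. SIAM J. Optim. *28* (2018), 2246–2273.

[3] N. H. Chieu, N. T. Q. Trang, and N. T. H. Yen: Tilt stability for nonlinear programs under relaxed constant rank constraint qualification. arXiv:2508.06927 (2025).

[4] F. H. Clarke: Optimization and Nonsmooth Analysis. Wiley, New York 1983.

[5] A. Daniilidis and P. Georgiev: Approximate convexity and submonotonicity. J. Math. Anal. Appl. *291* (2004), 292–301.

[6] D. Drusvyatskiy and A. S. Lewis: Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. SIAM J. Optim. *23* (2013), 256–267.

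[7] H. Gfrerer and B. S. Mordukhovich: Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions. SIAM J. Optim. *25* (2015), 2081–2119.

[8] H. Gfrerer and J. V. Outrata: On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. J. Math. Anal. Appl. *508* (2022), 125895.

[9] H. Gfrerer and J. V. Outrata: Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684 (2026).

[10] D. Klatte and B. Kummer: Nonsmooth Equations in Optimization. Kluwer, Boston 2002.

[11] M. Kojima: Strongly stable stationary solutions in nonlinear programs. In: Analysis and Computation of Fixed Points (S. M. Robinson, ed.), Academic Press, New York 1980, pp. 93–138.

[12] B. S. Mordukhovich and T. T. A. Nghia: Second-order characterizations of tilt stability with applications to nonlinear programming. Math. Programming *149* (2015), 83–104.

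[13] B. S. Mordukhovich and J. V. Outrata: Tilt stability in nonlinear programming under Mangasarian–Fromovitz constraint qualification. Kybernetika *49* (2013), 446–464.

[14] B. S. Mordukhovich and R. T. Rockafellar: Second-order subdifferential calculus with applications to tilt stability in optimization. SIAM J. Optim. *22* (2012), 953–986.

[15] B. S. Mordukhovich, P. Tang, and C. Wang: Second-order characterizations of tilt stability in composite optimization. arXiv:2507.11253 (2025).

[16] W. Ouyang and A. Milzarek: From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164 (2026).

[17] R. A. Poliquin and R. T. Rockafellar: Tilt stability of a local minimum. SIAM J. Optim. *8* (1998), 287–299.

[18] R. T. Rockafellar: Variational convexity and the local monotonicity of subgradient mappings. Vietnam J. Math. *47* (2019), 547–561.

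[19] R. T. Rockafellar and R. J.-B. Wets: Variational Analysis. Springer, Berlin 1998.

[20] J. E. Spingarn: Submonotone subdifferentials of Lipschitz functions. Trans. Amer. Math. Soc. *264* (1981), 77–89.
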